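\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,parskip,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\tb}{\widetilde\beta}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large When Do Dynamic Panel Data Methods Average\\ Heterogeneous Treatment Effects?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marx, Tamer, and Tang characterize when one first-differenced instrumental-variable (IV) equation in a three-period panel yields a convex average of treatment effects under every assignment rule. We extend their result in two directions. First, we give necessary and sufficient conditions for a single equation with arbitrary controls, without their maintained restrictions on trends and earlier effects. This answers their question about treatment lags. Second, we study estimands that pool several periods, including one-step Arellano--Bond GMM with any number of outcome lags. Under conditions on instrument relevance and panel length, the pooled coefficient is a convex average under every sequentially randomized design if and only if conditional mean effects are constant and the linear dynamic model is correct. If the model misdescribes trends, or if effects vary with past outcomes, the coefficient is unbounded across designs.
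\end{abstract}

\section{Introduction}

Applied researchers often estimate the effect of a reversible treatment by regressing an outcome on the treatment, outcome lags, and unit and period effects. Following \cite{ah} and \cite{ab}, they difference the equation and use lagged variables as instruments. The study of democracy and growth by \cite{anrr} is a prominent case. The regression has one treatment coefficient, although effects may differ across units, dates, and treatment histories.

\citet[henceforth MTT]{mtt} ask when this coefficient averages those effects. They consider three periods, and hence one differenced equation, with a constant and one outcome lag as controls. Their Proposition 2 shows that three restrictions on trends and first-period effects are necessary and sufficient to rule out contamination by untreated trends. Their Proposition 3 maintains these restrictions. It shows that the coefficient is a squared-weight convex average under every second-period assignment rule exactly when conditional mean effects depend only on past treatment. They leave open the consequences of adding treatment lags. Their characterizations also do not cover the pooling of equations from several periods, which is how the method is normally used.

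We first treat a single equation at any date with any finite set of controls (Propositions \ref{p:trend} and \ref{p:single}). The squared-weight representation holds under every rule exactly when two conditions are met. The instrumented controls must span the trend that would occur if treatment stayed unchanged. Mean effects may differ only across groups with which the instrumented controls are fully interacted. Both MTT propositions are special cases. Adding a treatment lag makes their first-period restrictions unnecessary for removing contamination. Unless the lag is interacted with the lagged outcome, however, it typically makes the coefficient unbounded in both directions under any predictable effect heterogeneity.

Our main results concern pooling (Propositions \ref{p:bounded} and \ref{p:pooled}). Suppose the regression has $q$ outcome lags, the last date is $T\ge 2q+1$, and lagged outcomes are relevant instruments. We show that the coefficient stays within the range of conditional mean effects under every sequentially randomized design if and only if that range is a single point and the linear model is correct. Thus the heterogeneity that a single equation tolerates does not survive pooling. The result applies to one-step Arellano--Bond GMM, to first-differenced two-stage least squares (2SLS), and to the stacked MTT estimand. In a separate four-period example, the effects are $1$, $1$, and $2$, all the Arellano--Bond moment conditions hold, and the coefficient is $-2$.

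Our work is related to several literatures. \cite{ps} show that slope heterogeneity makes pooled dynamic estimators inconsistent, and \cite{chamberlain} shows that average slopes can be unidentified under feedback; see \cite{bonhomme} for a survey and \cite{ty} for recent work on random coefficients. We ask whether the coefficient is \emph{any} convex average, in experiments where average effects are identified. \cite{brs} derive biases of static fixed-effect regressions in such experiments. \cite{dd} and \cite{adl} study static panel regressions with heterogeneous effects, and \cite{ck} study GMM weighting in cross-sectional IV. \cite{bbmt}, \cite{chen}, and \cite{zdl} find restrictions on \emph{assignment} under which regression estimands are causal. The last of these involves a condition on products of covariates that resembles the one in Proposition \ref{p:single}. Like MTT, we instead fix potential outcomes and vary assignment. We borrow from MTT the device of magnifying a distortion through a weak first stage, as well as their assignment rules based on signs of residuals.

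Section \ref{s:frame} sets up the framework. Section \ref{s:single} treats a single equation and Section \ref{s:pooled} treats pooled estimands. Section \ref{s:conc} discusses what remains open. The two appendices contain the proofs.

\section{A Framework for Potential Outcomes and Designs}\label{s:frame}

Dates are $t=0,\dots,T$, and treatment is binary with $D_0=0$. We write $D^t=(D_1,\dots,D_t)$ and $Y^t=(Y_0,\dots,Y_t)$, and we omit unit subscripts. The next assumption is maintained throughout.

\begin{assumption}[Potential Outcomes]\label{a:po}
Observed outcomes are $Y_t=Y_t(D^t)$, where $Y_0$ and all potential outcomes $Y_t(d^t)$ are square integrable.
\end{assumption}

An argument $d$ or $d^t$ indicates that a variable is evaluated along that treatment path. Define the current effect, the untreated trend, and the \emph{status quo trend} by
\begin{align*}
\tau_t(d^{t-1})&\equiv Y_t(d^{t-1},1)-Y_t(d^{t-1},0),\\
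\delta_t(d^{t-1})&\equiv Y_t(d^{t-1},0)-Y_{t-1}(d^{t-1}),\\
S_t(d^{t-1})&\equiv Y_t(d^{t-1},d_{t-1})-Y_{t-1}(d^{t-1}).
\end{align*}
Without an argument, these are evaluated at $D^{t-1}$. Then
\begin{equation}\label{e:decomp}
\Delta Y_t=\delta_t+\tau_tD_t=S_t+\tau_t\Delta D_t .
\end{equation}
Instruments at date $t$ are functions of $H_t\equiv(Y^{t-2},D^{t-1})$. Assignment may use the longer history $H_t^+\equiv(Y^{t-1},D^{t-1})$.

A \emph{rule} is a function $p_t(H_t^+)$ with values in $[0,1]$. A \emph{design} $p=(p_1,\dots,p_T)$ sets $D_t=\ind\{\eta_t\le p_t(H_t^+)\}$, where the $\eta_t$ are i.i.d.\ uniform and independent of all potential outcomes. Rules and designs are \emph{interior} if their probabilities are bounded away from zero and one. Every design satisfies the sequential exchangeability condition of \cite{robins}. Indeed, given the potential outcomes, the probability that $D^t=d^t$ depends only on $Y^{t-1}(d^{t-1})$. For any integrable function $V$ of potential outcomes, it follows that on $\{D^{t-1}=d^{t-1}\}$,
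\begin{equation}\label{e:se}
\E[V\mid H_t]=\E[V\mid Y^{t-2}(d^{t-2})],\qquad
\E[V\mid H_t^+,D_t]=\E[V\mid Y^{t-1}(d^{t-1})].
\end{equation}

\section{A Single Equation with General Controls}\label{s:single}

Fix a date $t\ge2$ and write $H,H^+$ for $H_t,H_t^+$. In this section the distribution of $H^+$ is fixed, and earlier treatments may have been selected in any way. Only the current rule $p=\Pr(D_t=1\mid H^+)$ varies, subject to the following assumption.

\begin{assumption}[Mean Exchangeability]\label{a:mse}
For $j=0,1$, $\E[Y_t(D^{t-1},j)\mid H^+,D_t]$ does not depend on $D_t$.
\end{assumption}

Let the controls $X$ be any finite vector of square-integrable functions of $H^+$ that includes a constant. They may contain outcome lags, treatment lags, and interactions. Let $L$ be the linear span of the entries of $Z\equiv\E(X\mid H)$, and let $Mv$ be the residual from projecting $\E(v\mid H)$ on $L$.

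Consider the IV regression of $\Delta Y_t$ on $(\Delta D_t,X)$, with their conditional means given $H$ as instruments. Put $W\equiv M\Delta D_t$, and call a rule \emph{admissible} if $\E(W^2)>0$. As in Lemma 1 of MTT, partitioned regression gives the treatment coefficient
\[
\tb=\E(W\Delta Y_t)/\E(W^2).
\]
Our conditions involve
\[
\bar\delta\equiv\E(\delta_t\mid H),\qquad g\equiv\E(S_t\mid H),\qquad \bar\tau\equiv\E(\tau_t\mid H^+).
\]
The first result carries the argument for Proposition 2 of MTT over to general controls.

\begin{proposition}[Trend Contamination with General Controls]\label{p:trend}
Fix the distribution of $(H^+,\delta_t)$ and maintain Assumption \ref{a:mse}. The statements below are equivalent.
\begin{enumerate}
\item $D_{t-1}\in L$ and $\bar\delta\in L$.
\item For all effects $\tau_t$ and admissible rules, $\tb=\E(WD_t\tau_t)/\E(W^2)$ and $\E(WD_t)=\E(W^2)$.
\item For all constant positive effects $\tau_t$ and admissible rules, $\tb\ge0$.
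\end{enumerate}
\end{proposition}

The weights $WD_t$ can be negative. Convexity depends on which variables multiply $L$ into itself. These are described by a standard fact about finite-dimensional algebras of functions.

\begin{lemma}\label{l:part}
There is a finite partition $\mathcal P(L)$, consisting of events determined by $H$, such that a random variable $h$ satisfies $hL\subset L$ if and only if it is almost surely constant on each cell.
\end{lemma}

Thus $\mathcal P(L)$ is the finest grouping with which the instrumented controls are fully interacted.

\begin{assumption}[Regularity]\label{a:reg}
$\E(|Z|^2|\tau_t|)<\infty$, and $L$ does not contain $\ind\{H=h\}$ for any value $h$ with $\Pr(H=h)>0$.
\end{assumption}

The second part excludes histories that have their own dummy. Such histories have $W=0$ under every rule and can be deleted.

\begin{proposition}[Convexity with General Controls]\label{p:single}
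Fix the distribution of $(H^+,\delta_t,\tau_t)$ and maintain Assumptions \ref{a:mse} and \ref{a:reg}. The statements below are equivalent.
\begin{enumerate}
\item $g\in L$, and $\bar\tau$ is constant on each cell of $\mathcal P(L)$.
\item Every admissible rule satisfies
\begin{equation}\label{e:sq}
\tb=\E(W^2\tau_t)/\E(W^2).
\end{equation}
\item Equation \eqref{e:sq} holds for all admissible rules in some nonempty set of interior rules that is open in the supremum norm.
\end{enumerate}
If $D_{t-1}\in L$, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item $\tb$ is bounded above, or bounded below, over admissible interior rules.
\end{enumerate}
\end{proposition}

To recover MTT, take $t=2$ and $X=(1,\Delta Y_1)$. Under their maintained assumptions, their conditions (a) and (b) say that $D_1\in L$, so that $L$ is spanned by $1$ and $D_1$. Their condition (c) then says that $\bar\delta\in L$. Their overlap and rank conditions imply Assumption \ref{a:reg}, and $\mathcal P(L)$ splits units by $D_1$. Given (a)--(c), statement 1 of Proposition \ref{p:single} reduces to their condition (d). Proposition \ref{p:single} does not assume (a)--(c), full exchangeability, or overlap of earlier treatments. Statement 3 adds that failures of \eqref{e:sq} are not confined to weak first stages: if one occurs, they occur near every interior rule.

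\begin{example}[Adding a treatment lag]\label{x:lag}
Let $t=2$, and suppose $m\equiv\E(\Delta Y_1\mid Y_0,D_1)$ is continuously distributed in both treatment arms. Conditions (a) and (b) of MTT cannot both hold.

With $X=(1,\Delta Y_1,D_1)$, Proposition \ref{p:trend} rules out contamination exactly when $\bar\delta$ is affine in $(D_1,m)$. The first-period effect needs no separate restriction. However, $\mathcal P(L)$ is trivial, because the only finitely valued elements of $L$ are functions of $D_1$, and $D_1m\notin L$. Any nonconstant $\bar\tau$ therefore makes $\tb$ unbounded above and below, even if $\bar\tau$ depends only on $D_1$.

With $X=(1,\Delta Y_1,D_1,D_1\Delta Y_1)$, the partition splits units by $D_1$. Now \eqref{e:sq} holds under every rule exactly when, within each arm, $g$ is affine in $m$ and $\bar\tau$ is constant. \hfill$\square$
\end{example}

\section{Pooled Dynamic Panel Estimands}\label{s:pooled}

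\subsection{Estimands and Assumptions}

We now fix only the distribution of potential outcomes and let the whole design vary. The regression has $q\ge1$ outcome lags, $C_t\equiv(\Delta Y_{t-1},\dots,\Delta Y_{t-q})'$, and pools the dates $\cT\equiv\{q+1,\dots,T\}$. Let $P_t$ be the projection on the date-$t$ instruments. These are either the affine functions of $H_t$ (\emph{linear instruments}) or all its square-integrable functions (\emph{conditional-mean instruments}). The estimand $(\tb,\widetilde\gamma,\widetilde\theta)$ minimizes
\begin{equation}\label{e:crit}
\sum_{t\in\cT}\E\Big[\Big(P_t\sum_{r\ge t}k_{tr}\,(\Delta Y_r-\beta\Delta D_r-\gamma'C_r-\theta_r)\Big)^2\Big].
\end{equation}
The upper triangular matrix $K=(k_{tr})$ is either the identity or has entries
\begin{equation}\label{e:fod}
k_{tr}=\frac{T-r+1}{\sqrt{(T-t+1)(T-t+2)}},\qquad r\ge t.
\end{equation}
Our results hold for each of the four combinations of instruments and $K$. A design is \emph{admissible} if the minimizer is unique.

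With $K=I$, linear instruments give first-differenced 2SLS, and conditional-mean instruments give the stacked MTT estimand. The matrix \eqref{e:fod} turns differences into forward orthogonal deviations, up to sign. When each period's instruments remain available in later periods, 2SLS on these deviations equals one-step first-difference GMM with the usual tridiagonal weighting \citep{abover,phillips}. Linear instruments with \eqref{e:fod} therefore give the one-step Arellano--Bond estimand, with period effects and all lags as instruments.

\begin{assumption}[Relevance]\label{a:rel}
For each $d\in\{0,1\}^T$, when all units follow $d$:
(a) $\Var(P_tC_t)$ is nonsingular for every $t\in\cT$;
(b) $\Var(Y^{T-2})$ is nonsingular and, in the case of linear instruments, $Y^{T-2}$ puts no mass on any affine hyperplane.
\end{assumption}

Part (a) says that lagged levels predict lagged differences, which is the usual reason for using them as instruments. Part (b) holds if outcomes have a joint density.

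Denote the conditional mean effects by
\[
b_t(d^{t-1})\equiv\E[\tau_t(d^{t-1})\mid Y^{t-1}(d^{t-1})].
\]
We do not maintain the next assumption. Our aim is to show that it is necessary.

\begin{assumption}[Linear Dynamic Model]\label{a:lin}
For all $t\in\cT$ and all $d^{t-1}$:
\begin{enumerate}
\item[(a)] $\E[S_t(d^{t-1})-\gamma'C_t(d^{t-1})\mid Y^{t-2}(d^{t-2})]=\theta_t$, for one vector $\gamma$ and constants $\theta_t$ that do not depend on $d^{t-1}$;
\item[(b)] $b_t(d^{t-1})$ is nonrandom;
\item[(c)] $b_t(d^{t-1})=\beta$, for one constant $\beta$.
\end{enumerate}
\end{assumption}

By \eqref{e:decomp} and \eqref{e:se}, Assumption \ref{a:lin} implies the textbook restriction
\[
\E(\Delta Y_t-\beta\Delta D_t-\gamma'C_t-\theta_t\mid H_t)=0
\]
under every design. Assumptions \ref{a:rel} and \ref{a:lin} both hold, with $q=1$, if $Y_t(d^t)=\beta d_t+\gamma Y_{t-1}(d^{t-1})+\alpha+\varepsilon_t$ with i.i.d.\ innovations and a stationary Gaussian untreated process.

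\subsection{Causal Interpretation of the Pooled Coefficient}

\begin{proposition}[Necessary Conditions for Boundedness]\label{p:bounded}
Suppose Assumption \ref{a:rel} holds and $T\ge2q+1$. If $\tb$ is bounded over admissible interior designs, then Assumption \ref{a:lin}(a) and (b) hold.
\end{proposition}

The conclusion consists of conditional moment restrictions even when the estimand uses finitely many linear instruments. The reason is that lagged treatments are instruments, and a design can make them depend nonlinearly on past outcomes.

Proposition \ref{p:bounded} leaves room for effects that vary with the date and the treatment path. This is the multi-period version of the heterogeneity that MTT allow. The next result excludes it. Let $\underline b$ and $\overline b$ be the smallest essential infimum and the largest essential supremum of the $b_t(d^{t-1})$, over $t\in\cT$ and all $d^{t-1}$.

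\begin{proposition}[Convexity Requires Homogeneity]\label{p:pooled}
Suppose Assumption \ref{a:rel} holds, $T\ge 2q+1$, and $\underline b,\overline b$ are finite. The statements below are equivalent.
\begin{enumerate}
\item Assumption \ref{a:lin} holds.
\item $\tb$ has the same value under all admissible interior designs.
\item $\underline b\le\tb\le\overline b$ under all admissible interior designs.
\end{enumerate}
If Assumption \ref{a:lin}(a) and (b) hold but (c) fails, then some admissible interior designs give $\tb<\underline b$ and others give $\tb>\overline b$.
\end{proposition}

Statement 3 is implied by any representation $\tb=\sum_t\E(\omega_t\tau_t)$ with weights $\omega_t(H_t^+,D_t)\ge0$ and $\sum_t\E(\omega_t)=1$. The weights may depend on the design in any way. Proposition \ref{p:pooled} thus concerns all such representations, and not only those with squared weights.

\begin{example}[A constant effect without carryover]
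Let $q=1$, $T\ge3$, and $Y_t(d^t)=d_t+U_t$, where $U_t$ is a stationary Gaussian first-order autoregression with coefficient $\rho\in(0,1)$. Assumption \ref{a:rel} holds. Assumption \ref{a:lin}(a) would force $\gamma=\rho$. Its left side would then equal $-\rho\Delta d_{t-1}$, which depends on the path. Hence the Arellano--Bond coefficient is unbounded across designs, although every current effect equals one. \hfill$\square$
\end{example}

Assumption \ref{a:rel} excludes random walks, the leading case in which the MTT restrictions hold. A direct calculation shows that imposing those restrictions at every date does not protect the pooled coefficient either.

\begin{example}[Sign reversal with valid moment conditions]\label{x:sign}
Let $q=1$, $T=3$, and $Y_t(d^t)=Y_0+\sum_{r=1}^t(a_rd_r+\xi_r)$. Here $(a_1,a_2,a_3)=(1,1,2)$, and $Y_0,\xi_1,\xi_2,\xi_3$ are independent standard normals. Effects are nonrandom and untreated trends are unpredictable. Draw $D_1$ by a fair coin, and switch treatment at random with probabilities $\lambda_2=0.1$ and $\lambda_3=0.2$.

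The conditional means of $\Delta Y_t$, $\Delta D_t$, and $\Delta Y_{t-1}$ given $H_t$ are affine in $D_{t-1}$, with slopes $a_t(1-2\lambda_t)$, $-2\lambda_t$, and $a_{t-1}$. Since the $\theta_t$ absorb intercepts, the conditional moment restrictions reduce to
\[
0.8=-0.2\beta+\gamma,\qquad 1.2=-0.4\beta+\gamma .
\]
They hold exactly at $(\beta,\gamma)=(-2,0.4)$. Every positive definite GMM weighting therefore gives $\tb=-2$, and no overidentifying restriction is violated. \hfill$\square$
\end{example}

\begin{remark}[Role of the hypotheses]
For $q=1$, neither $T\ge3$ nor relevance can be dropped. For $T=2$, let $Y_0$ be standard normal, $B=\ind\{Y_0>0\}$, $Y_1(d_1)=Y_0+B$, and $\Delta Y_2(d^2)=(1+B)\Delta d_2$. With conditional-mean instruments, Assumption \ref{a:rel} holds and Proposition \ref{p:single} gives a convex average under every design, despite heterogeneity. For $T=3$, let $\Delta Y_t(d^t)=(t-1)\Delta d_t+\xi_t$, with $Y_0$ and $\xi_t$ as in Example \ref{x:sign}. Then $P_2C_2=0$. With $K=I$, profiling out $(\gamma,\theta)$ in \eqref{e:crit} leaves a nonnegative combination of $(\beta-1)^2$ and $(\beta-2)^2$, so $\tb\in[1,2]$.
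\end{remark}

\begin{remark}[A pooled specification that tolerates heterogeneity]
Use conditional-mean instruments and $K=I$, and keep one treatment coefficient, but interact $(1,C_t)$ with indicators of $(t,D^{t-1})$. The coefficient becomes $\sum_t\E(W_t\Delta Y_t)/\sum_t\E(W_t^2)$, where $W_t$ is the date-$t$ residual from Section \ref{s:single}. Suppose Assumption \ref{a:lin}(b) holds, and (a) holds with $\gamma$ and $\theta_t$ allowed to depend on $(t,d^{t-1})$. Statement 1 of Proposition \ref{p:single} then holds at each date. Its sufficiency proof gives
\[
\tb=\sum_t\E[W_t^2\,b_t(D^{t-1})]\Big/\sum_t\E(W_t^2)
\]
for every panel length and every design with a positive denominator.
\end{remark}

\section{Conclusion}\label{s:conc}

A single differenced equation has a squared-weight interpretation under every rule only if mean effects are constant within the groups with which its controls are fully interacted. For the usual pooled estimands, a guarantee of convexity across designs is equivalent to the constant-coefficient model. These statements are uniform over assignment, so a particular design can still produce a convex average when the conditions fail. Our pooled characterization does not cover two-step or system GMM, pooled regressions with treatment lags, or panels with $q+2\le T\le2q$.

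\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs in Section \ref{s:single}}

Write $A\equiv D_{t-1}$, so that $W=M(p-A)$.

\begin{proof}[Proof of Proposition \ref{p:trend}]
$(1\Rightarrow2)$. The variable $W$ is a function of $H$ orthogonal to $L$. Hence $\E(W\delta_t)=0$ and $\E(WD_t)=\E(W\Delta D_t)=\E(W^2)$. Now use \eqref{e:decomp}. The implication $(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. We use the two rules of MTT. For a constant effect $c$,
\[
\tb=[\E(W\bar\delta)+c\,\E(Wp)]/\E(W^2).
\]
If $MA\ne0$, take $p=1/4+A/2$. Then $W=-MA/2$ and $\E(Wp)=-\E(W^2)$, so $\tb<0$ for large $c$. If $MA=0$ and $M\bar\delta\ne0$, take $p=1/2-\sgn(M\bar\delta)/4$. Then $\E(W\bar\delta)=-\E|M\bar\delta|/4<0$. The rule is therefore admissible, and $\tb<0$ for small $c>0$.
\end{proof}

\bigskip
\begin{proof}[Proof of Lemma \ref{l:part}]
The set $\{h:hL\subset L\}$ is an algebra containing the constants. It lies in $L$ because $1\in L$. The powers of any element $h$ are thus linearly dependent, so $h$ takes finitely many values. The indicators of its level sets are polynomials in $h$ and belong to the algebra. The events whose indicators belong to the algebra form a Boolean algebra modulo null sets, which is finite because $\dim L<\infty$. Its atoms form $\mathcal P(L)$.
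\end{proof}

\bigskip
\begin{proof}[Proof of Proposition \ref{p:single}]
Let $\mathcal V$ consist of sums of a bounded function of $H^+$ and an element of $L$. If $v\in\mathcal V$, its truncations $v_n$ satisfy $v_n\to v$ and $Mv_n\to Mv$ almost surely, and both sequences are bounded by a multiple of $|Z|$. By Assumption \ref{a:reg} and dominated convergence, the quadratic identities and inequalities below extend from bounded $v$ to $\mathcal V$.

We first show that $\bar\tau L\subset L$ follows from the condition
\begin{equation}\label{e:star}
\E[(Mv)\bar\tau k]=0\quad\text{for all bounded $v$ and all $k\in\mathcal V$ with $Mk=0$.}
\end{equation}
Given such a $k$, put $y=\E(\bar\tau k\mid H)$ and choose $\ell\in L$ with $\E[Z(y-\ell)]=0$. Then $\E[v(y-\ell)]=\E[(Mv)y]=0$ for all bounded $v$. Hence $\E(\bar\tau k\mid H)\in L$.

Let $\zeta=\sgn(\bar\tau-\E(\bar\tau\mid H))$, and take $k=\phi(H)[\zeta-\E(\zeta\mid H)]$ with $\phi$ bounded. We obtain $\phi a\in L$, where $a\equiv\E(|\bar\tau-\E(\bar\tau\mid H)|\mid H)$. Thus $\{a>0\}$ contains at most $\dim L$ disjoint $H$-events of positive probability. If it has positive probability, it contains an atom $\{H=h\}$, whose indicator then lies in $L$. This contradicts Assumption \ref{a:reg}. So $a=0$ and $\bar\tau$ is a function of $H$. Taking $k\in L$ now gives $\bar\tau L\subset L$.

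Next, by \eqref{e:decomp} and Assumption \ref{a:mse}, with $v=p-A$,
\[
\E(W\Delta Y_t)-\E(W^2\tau_t)=\Phi(v)\equiv\E[(Mv)g]+\E[(Mv)\bar\tau(v-Mv)].
\]

$(1\Rightarrow2)$. Both $g$ and $\E[\bar\tau(v-Mv)\mid H]=\bar\tau[\E(v\mid H)-Mv]$ lie in $L$, so $\Phi(v)=0$. Since $\bar\tau$ takes finitely many values, this also proves $(1\Rightarrow4)$. The implication $(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. We have $\Phi(v)=0$ whenever $Mv=0$, so $\Phi$ vanishes on an open set of bounded functions. It is a polynomial along every line, so it vanishes identically, as do its linear and quadratic parts. The linear part gives $Mg=0$. Subtracting the quadratic part at $v$ from that at $v+k$ gives \eqref{e:star}.

$(4\Rightarrow1)$. Suppose $A\in L$ and $\tb\ge-c$; the case of an upper bound is symmetric. Take a bounded $v$ with $Mv\neq0$. For small $\lambda\ne0$, the rule $p=1/2+\lambda v$ is interior and has $W=\lambda Mv$, so
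\[
\tb=\frac{\E[(Mv)\{g+\bar\tau(1/2-A)\}]}{\lambda\,\E[(Mv)^2]}+\frac{\E[(Mv)\bar\tau v]}{\E[(Mv)^2]} .
\]
Since $\lambda$ can approach zero from either side, the first numerator is zero. It follows that $\E[(Mv)\bar\tau v]\ge-c\,\E[(Mv)^2]$. Both conclusions are trivial if $Mv=0$, and the inequality extends to $\mathcal V$. Replacing $v$ by $v+Nk$ and letting $N\to\pm\infty$ gives \eqref{e:star}, so $\bar\tau L\subset L$. The vanishing of the first numerator gives $g+\bar\tau(1/2-A)\in L$, and hence $g\in L$.
\end{proof}

\section{Proofs in Section \ref{s:pooled}}

Let $\nu$ be the sum over $d$ of the laws of $(Y^T(d),d)$. Under a design $p$, the observed data have $\nu$-density $\pi_p=\prod_tp_t^{d_t}(1-p_t)^{1-d_t}\le1$. An \emph{array} is a family $a=(a_t)_{t\in\cT}$ with entries in $L^2(\nu)$. Each design defines a semi-inner product
\[
\langle a,a^*\rangle\equiv\sum_{t\in\cT}\Cov\big(P_t(Ka)_t,\,P_t(Ka^*)_t\big).
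\]
The instrument spaces increase with $t$, and $k_{tt}\neq0$. Backward induction then shows that $\|a\|=0$ if and only if every $P_ta_t$ is constant. We write $a\simeq a^*$ when $\|a-a^*\|=0$. Since $a\simeq(\E[a_t\mid H_t^+])_t$, arrays of bounded functions of $H_t^+$ are dense. This remains true among arrays that vanish at prescribed dates.

After profiling out $\theta$, the criterion \eqref{e:crit} is $\|\Delta Y-\beta\Delta D-\gamma'C\|^2$. Let $\Gamma$ be the Gram matrix of the $q$ arrays in $C$. It is nonsingular if some $\Var(P_tC_t)$ is. In this appendix, $M$ denotes the residual from projecting on these $q$ arrays. A design is admissible exactly when $\Gamma$ is nonsingular and $\|M\Delta D\|>0$, and then
\[
\tb=\langle M\Delta D,\Delta Y\rangle/\|M\Delta D\|^2 .
\]

\begin{lemma}[Continuity]\label{l:cont}
For designs $p,p^*$, let $p^\lambda=(1-\lambda)p+\lambda p^*$. For $V,V^*\in L^2(\nu)$, the value of $\Cov(P_tV,P_tV^*)$ under $p^\lambda$ converges to its value under $p$ as $\lambda\downarrow0$.
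\end{lemma}

\begin{proof}
The densities satisfy $\pi_{p^\lambda}\to\pi_p$ uniformly and $\pi_{p^\lambda}\ge(1-\lambda)^T\pi_p$. Let $R_\lambda=\inf_z\E_\lambda(V-z)^2$. Here $z$ ranges over affine or over bounded functions of $H_t$, according to the instruments. Uniform convergence gives $\limsup R_\lambda\le R_0$, and the lower bound gives $R_\lambda\ge(1-\lambda)^TR_0$. So $\Var_\lambda(P_tV)=\Var_\lambda(V)-R_\lambda$ converges. Polarization completes the proof.
\end{proof}

Taking $p^*\equiv1/2$ shows that any bound on $\tb$ over admissible interior designs holds over all admissible designs. We use this without further comment.

For $q\le s\le T$, a path \emph{settles at $s$} if $d_t=d_s$ for $t>s$. A design settles at $s$ if $p_t=D_{t-1}$ at every history for $t>s$. A design is \emph{singular} if $\Delta D\simeq0$ and $\Gamma$ is nonsingular. By Assumption \ref{a:rel}, a path that settles at $s$ is generated by a singular design that settles at $s$.

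Let $p$ be singular and settle at $s$. Take an array $w$ that vanishes before $s$, with entries $w_t(H_t^+)\in[-1/2,1/2]$. Set $p_t^*=1/2+w_t$ for $t\in\cT$ with $t\ge s$, and $p_t^*=p_t$ otherwise. With $v_t=p^*_t-p_t$,
\begin{equation}\label{e:pert}
\Delta D\simeq\lambda v\quad\text{under }p^\lambda .
\end{equation}
To see this, write $\E_\lambda(\Delta D_t\mid H_t^+)=(p_t-D_{t-1})+\lambda v_t$. The first term is zero for $t>s$. For $t\le s$, the law of $H_t^+$ is the same as under $p$, so the first term has constant projection.

\begin{lemma}[Exact Fit]\label{l:fit}
Suppose $\tb$ is bounded over admissible designs. Let $p$ be singular and settle at $s$. Suppose that, for some $\gamma$, $P_t(\Delta Y_t-\gamma'C_t)$ is constant at all $t\in\cT$ with $t<s$. Then $M\Delta Y\simeq0$ under $p$.
\end{lemma}

\begin{proof}
All inner products are taken under $p$. If $\|Mv\|>0$, then \eqref{e:pert} and Lemma \ref{l:cont} show that $p^\lambda$ is admissible for small $\lambda>0$, and that
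\[
\lambda\tb(p^\lambda)\to\langle v,M\Delta Y\rangle/\|Mv\|^2 .
\]
Boundedness forces $\langle v,M\Delta Y\rangle=0$. This also holds if $\|Mv\|=0$. Subtracting the case $w=0$ gives $\langle w,M\Delta Y\rangle=0$. By scaling and density, $M\Delta Y$ is orthogonal to every array that vanishes before $s$. By hypothesis, $\Delta Y-\gamma'C$ is equivalent to such an array. Thus $\|M\Delta Y\|^2=\langle\Delta Y-\gamma'C,M\Delta Y\rangle=0$.
\end{proof}

\bigskip
\begin{proof}[Proof of Proposition \ref{p:bounded}]
Let $P_t^d$ denote the projection when all units follow $d$.

\emph{Step 1: The model fits along each path.} For every $d$ there are $\gamma(d)$ and $\theta_t(d)$ such that
\begin{equation}\label{e:path}
P_t^d[\Delta Y_t(d)-\gamma(d)'C_t(d)]=\theta_t(d),\qquad t\in\cT.
\end{equation}
We use induction on a date $s$ at which $d$ settles. For $s\le q+1$, Lemma \ref{l:fit} applies directly, since $\cT$ contains no earlier date. For larger $s$, its hypothesis follows from \eqref{e:path} for the path that agrees with $d$ through $s-1$ and settles there. By Assumption \ref{a:rel}(a) at $t=q+1$, the vector $\gamma(d)$ is determined by $d^{q+1}$.

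\emph{Step 2: $\gamma(d)$ does not depend on $d_{q+1}$.} Let $d\ne\hat d$ agree through $q$ and settle at $q+1$, and write $\gamma,\hat\gamma$ for their coefficients. Choose between them by a fair coin at date $q+1$. This design is singular, so Lemma \ref{l:fit} gives an exact fit with some coefficient $\gamma^*$.

Let $z$ be the centered version of $P^d_{q+1}C_{q+1}(d)$. It is common to both paths, and its entries are instruments at every date. Put $x_t=\E[z\Delta Y_t(d)]$ and $\hat x_t=\E[z\Delta Y_t(\hat d)]$. Then $x_t=\hat x_t$ for $t\le q$. The vectors $x_1,\dots,x_q$ are the columns of $\Var(z)$ and so are linearly independent. For $t\in\cT$, the three exact fits give
\[
x_t=\sum_{i=1}^q\gamma_ix_{t-i},\qquad
\hat x_t=\sum_{i=1}^q\hat\gamma_i\hat x_{t-i},\qquad
x_t+\hat x_t=\sum_{i=1}^q\gamma_i^*(x_{t-i}+\hat x_{t-i}).
\]
At $t=q+1$ they imply $\gamma^*=(\gamma+\hat\gamma)/2$. Substituting back,
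\[
\sum_{i=1}^q(\gamma_i-\hat\gamma_i)(x_{t-i}-\hat x_{t-i})=0,\qquad t\in\cT .
\]
Suppose $\gamma\ne\hat\gamma$, so that $x_{q+1}\ne\hat x_{q+1}$. Let $k$ be the first index with $\gamma_k\ne\hat\gamma_k$. At $t=q+1+k\le T$, the sum has exactly one nonzero term, a contradiction.

\emph{Step 3: A rare path satisfies the equations of a common path.} Let $d\ne\hat d$ both settle at $s$, and let $u$ be a bounded function of $Y^{s-1}(\hat d)$. If $s>q$, require also that the paths agree before $s$ and that $P_s^du$ be constant. We claim that
\begin{equation}\label{e:rare}
\E\big[u\,\{\Delta Y_t(\hat d)-\gamma(d)'C_t(\hat d)-\theta_t(d)\}\big]=0,\qquad t>s.
\end{equation}
The permitted $u$ form a linear space containing the constants, so we may assume $0\le u\le1$. Let $j$ be the first date at which the paths differ. We construct a design that follows $d$ before $j$ and settles at $s$.
\begin{itemize}
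\item If $j=s$, assign $\hat d_s$ with probability $\lambda u$.
\item If $j<s$, so that $s=q$, assign $\hat d_j$ with probability $\lambda$. Units so assigned follow $\hat d$ through $q-1$ and receive $\hat d_q$ with probability $u$. All other units follow $d$.
\end{itemize}
The design is affine in $\lambda$ and generates $d$ at $\lambda=0$. It has $\Delta D\simeq0$, so it is singular for small $\lambda$ by Lemma \ref{l:cont}. Step 1 supplies the hypothesis of Lemma \ref{l:fit}. The fit is therefore exact, with coefficients $(\gamma_\lambda,\theta_{\lambda,t})$. These converge to $(\gamma(d),\theta_t(d))$ by Lemma \ref{l:cont}.

The vector $D^s$ takes at most three values, and any three distinct vertices of a cube are affinely independent. Hence $\ind\{D^s=\hat d^s\}$ is almost surely affine in $D^s$, and it is an instrument for $t>s$. Its moment condition is
\[
\lambda\,\E\big[u\,\{\Delta Y_t(\hat d)-\gamma_\lambda'C_t(\hat d)-\theta_{\lambda,t}\}\big]=0.
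\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives \eqref{e:rare}.

\emph{Step 4: Assumption \ref{a:lin}(a).} Take $s=q$ and $t=q+1$ in \eqref{e:rare}. As $u$ is unrestricted,
\begin{equation}\label{e:first}
\E[\Delta Y_{q+1}(\hat d)-\gamma(d)'C_{q+1}(\hat d)\mid Y^{q-1}(\hat d)]=\theta_{q+1}(d).
\end{equation}
Comparing this with \eqref{e:path} for $\hat d$, and using Assumption \ref{a:rel}(a), gives $\gamma(\hat d)=\gamma(d)$. By Steps 1 and 2, all paths share one coefficient $\gamma$.

Taking $u=1$ now gives $\theta_t(d)=\theta_t(\hat d)$ for every pair in Step 3 and every $t>s$. A path that settles at $s>q$ either settles at $s-1$ or is paired with one that does, by reversing its entries from $s$ onward. All paths that settle at $q$ are paired with each other. Thus all paths that settle before $t$ share one intercept $\theta_t$. In particular, \eqref{e:first} proves (a) at $t=q+1$.

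For $t>q+1$, extend a given $d^{t-1}$ to a path $\hat d$ that settles at $s=t-1$, and put
\[
e=\E[S_t(d^{t-1})-\gamma'C_t(d^{t-1})-\theta_t\mid Y^{s-1}(\hat d)].
\]
By \eqref{e:path}, $P_t^{\hat d}e=0$, and so $P_s^{\hat d}e=0$. By \eqref{e:rare}, $e$ is orthogonal to every bounded function $u$ of $Y^{s-1}(\hat d)$ with $P_s^{\hat d}u=0$. Such $u$ are dense among the square-integrable functions of $Y^{s-1}(\hat d)$ with zero projection. For conditional-mean instruments, this follows by truncating and subtracting the conditional mean. For linear instruments, it holds because a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence $e=0$.

\emph{Step 5: Assumption \ref{a:lin}(b).} Fix $s\in\cT$ and $d^{s-1}$, and write $b=b_s(d^{s-1})$. Let $d$ extend this history and settle at $s-1$. Let $\hat d$ switch at $s$ and settle there. Use the design of Step 3, which is also defined for $s=T$.

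The projection of $\Delta Y_t-\gamma'C_t$ is constant for $t<s$ by Step 1, and for $t>s$ by (a) and \eqref{e:se}. The set $\cT$ contains at least one such $t$, and $\Var(P_tC_t)$ is nonsingular for small $\lambda$. Hence $\gamma_\lambda=\gamma$. At date $s$, (a) and \eqref{e:se} give
\[
P_s(\Delta Y_s-\gamma'C_s)=\theta_s+\lambda(\hat d_s-d_s)P^d_s(ub).
\]
Since the fit is exact, for bounded functions $u$ of $Y^{s-1}(d)$,
\begin{equation}\label{e:mult}
P_s^du\text{ constant}\quad\Longrightarrow\quad P_s^d(ub)\text{ constant}.
\end{equation}

With conditional-mean instruments, $u=1$ shows that $\E(b\mid H_s)$ is a constant $c$ under $d$. Put $\zeta=\sgn(b-c)$ and take $u=\ind_B[\zeta-\E(\zeta\mid H_s)]$, where $B$ is an $H_s$-event with $0<\Pr(B)<1$. Such an event exists by Assumption \ref{a:rel}(b). Then $\ind_B\E(|b-c|\mid H_s)$ is constant, and hence zero. The same holds for the complement of $B$, so $b=c$.

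With linear instruments, let $y=Y^{s-2}(d)-\E[Y^{s-2}(d)]$. By \eqref{e:mult}, $\E(uy)=0$ implies $\E(uby)=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Thus $by=\Lambda y$ almost surely, for a constant matrix $\Lambda$. So $y$ lies almost surely in the union of the finitely many real eigenspaces of $\Lambda$. By Assumption \ref{a:rel}(b), one of them is the whole space, and $y\ne0$ almost surely. Hence $b$ is constant.
\end{proof}

\bigskip
\begin{proof}[Proof of Proposition \ref{p:pooled}]
Under Assumption \ref{a:lin}(a) and (b), equations \eqref{e:decomp} and \eqref{e:se} give $\Delta Y\simeq\gamma'C+b\,\Delta D$ under every design. Here $b$ is the array with entries $b_t(D^{t-1})$, and products are taken date by date. If (c) also holds, then $\tb=\beta$, so statement 1 implies statements 2 and 3.

Each of statements 2 and 3 implies (a) and (b), by Proposition \ref{p:bounded}. It therefore remains to prove the last sentence of the proposition. Changing the sign of all outcomes exchanges its two conclusions. So assume (a) and (b), and assume $\tb\ge\underline b$ under all admissible designs. With $f=b-\underline b\ge0$, this says that
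\begin{equation}\label{e:pos}
\langle M\Delta D,f\Delta D\rangle\ge0
\end{equation}
under all admissible designs. We show that $f$ vanishes at every treatment history.

\emph{Step 1: An orthogonality relation.} Fix $s\in\cT$ with $s<T$, and a path $d$ that settles at $s$. Perturb its design as in \eqref{e:pert}. We also have $f\Delta D\simeq\lambda fv$ under $p^\lambda$, because $f_t(p_t-D_{t-1})$ is constant for $t\le s$ and zero for $t>s$. Divide \eqref{e:pos} by $\lambda^2$ and use Lemma \ref{l:cont}. This gives $\langle Mv,fv\rangle\ge0$ under $d$ when $\|Mv\|>0$, and the inequality is trivial otherwise.

Under $d$, each $p_t$ and $f_t$ is constant, so $v\simeq w$ and $fv\simeq fw$. By scaling and density, $\langle Mw,fw\rangle\ge0$ for every array $w$ that vanishes before $s$. Split the dates $t\ge s$ into
\[
N_0=\{t:f_t(d^{t-1})=0\},\qquad N_+=\{t:f_t(d^{t-1})>0\}.
\]
Let $w^0$ and $w^+$ be supported on $N_0$ and $N_+$. Take $w=Nw^0+w^+/f$, where the division is on $N_+$, and let $N\to\pm\infty$. Since $fw=w^+$ under $d$, we obtain
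\begin{equation}\label{e:orth}
\langle Mw^0,Mw^+\rangle=0 .
\end{equation}

\emph{Step 2: One of $N_0$ and $N_+$ is empty.} Suppose not. If $K=I$, arrays supported on disjoint dates are orthogonal, so \eqref{e:orth} becomes $\langle w^0,C\rangle'\Gamma^{-1}\langle w^+,C\rangle=0$. By Assumption \ref{a:rel}(a), each of the two vectors ranges over $\mathbb R^q$. This is a contradiction.

Now let $K$ be given by \eqref{e:fod}. Suppose first that dates $t$ and $t+1$ lie in different sets, for some $t\ge q+2$. The vector $Y^{t-2}$ has $t-1>q$ entries. Hence it has a nontrivial linear combination $z$ such that the array $w$, equal to $z$ at date $t$ and zero elsewhere, is orthogonal to $C$. Let $w^*$ place the same $z$ at date $t+1$. By Assumption \ref{a:rel}(b),
\[
\langle Mw,Mw^*\rangle=\langle w,w^*\rangle=\sum_{r\in\cT,\,r\le t}k_{rt}k_{r,t+1}\Var(P_rz)\ge k_{tt}k_{t,t+1}\Var(z)>0,
\]
which contradicts \eqref{e:orth}.

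The only remaining case has $s=q+1$, with one set equal to $\{q+1\}$. Split the first array in $C$ as $w+w^*$, where $w$ is its part at date $q+1$. Then $Mw=-Mw^*$, so \eqref{e:orth} gives $\|Mw\|=0$. Thus $w\simeq a'C$ for some vector $a$. By Assumption \ref{a:rel}(a), date $q+1$ forces $a=(1,0,\dots,0)'$, while date $q+2$ forces $a=0$. This is again a contradiction.

It follows that $f_s(d^{s-1})=0$ if and only if $f_{s+1}(d^s)=0$, for every $s\in\cT$ with $s<T$ and every $d^s$. Whether $f$ vanishes therefore depends only on the initial block $d^q$.

\emph{Step 3: Comparing initial blocks.} By the definition of $\underline b$, $f$ vanishes after some block $a\in\{0,1\}^q$. Suppose it is positive after another block $\hat a$. Put $\sigma=1-2\hat a_q$ and $Q=K'K$, and let $e_r$ be the unit vector for date $r\in\cT$. There are a path $d$ beginning with $a$ and a date $r$ such that
\[
\sigma(Q\Delta d)_r>0,\qquad\text{where }\Delta d=(\Delta d_t)_{t\in\cT}.
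\]
If $a_q=\hat a_q$, take any $r$ and $\Delta d=\sigma e_r$. Otherwise take $r=T$ and $\Delta d=\sigma(e_T-e_{T-1})$. In that case the expression equals $Q_{TT}-Q_{T,T-1}$, which is $1$ for $K=I$ and $1/(T-q+1)$ for \eqref{e:fod}. Choose $\epsilon\in(0,1)$ so small that $x\equiv\epsilon\sigma e_r-\Delta d$ satisfies $\sigma(Qx)_r<0$.

At the first date where $a$ and $\hat a$ differ, randomly place a unit in a group $G=1$ with probability $\lambda$. Units with $G=0$ follow $d$. Units with $G=1$ complete the block $\hat a$, switch at date $r$ with probability $\epsilon$, and make no other switch after date $q$. The indicator $G$ is an instrument at every date in $\cT$, and
\[
\Delta D\simeq Gx,\qquad f\Delta D\simeq\varphi\epsilon\sigma\,Ge_r,
\]
where $\varphi>0$ is the value of $f_r$ in the group $G=1$.

For nonrandom vectors $x$ and $y$, $\langle Gx,Gy\rangle=\lambda(1-\lambda)x'Qy$. Also $\langle Gy,C\rangle=O(\lambda)$, because the distribution of $C$ given $G$ does not depend on $\lambda$. By Lemma \ref{l:cont}, $\Gamma$ has a nonsingular limit. Therefore
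\[
\|M\Delta D\|^2=\lambda x'Qx+O(\lambda^2),\qquad
\langle M\Delta D,f\Delta D\rangle=\lambda\varphi\epsilon\sigma(Qx)_r+O(\lambda^2).
\]
For small $\lambda>0$, the design is admissible and violates \eqref{e:pos}. Hence $f$ vanishes everywhere, which is Assumption \ref{a:lin}(c).
\end{proof}

\end{document}
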